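# The Generalization Error of a Compressed Linear Classifier Does Not Concentrate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp analyses of high-dimensional classification usually show that the generalization error converges to a number. We show that this fails once the weights are compressed. We consider regularized least squares on a two-class Gaussian mixture with corrupted labels, in the regime where a constant fraction of the label noise is fitted. For a general convex regularizer and an arbitrary measurable compression map, we find the limiting distribution of the error of the compressed classifier. For ridge, $\ell_1$ and $\ell_\infty$ regression, the error of the trained weights concentrates, while the error of their signs converges to a random variable with support $[0,1]$. The effect is strongest when the feature noise $\sigma$ is small. With $p$ degrees of freedom per weight, the uncompressed classifier is accurate as soon as $p\ll1$. One-bit ridge regression needs $p\ll\sigma$, and one-bit $\ell_\infty$ regression needs $p\ll\sigma^{2/3}$. The latter rate is the best possible in a broad class of permutation-invariant regularizers.

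## 1 INTRODUCTION

A cheap way to store a trained classifier is to keep only the signs of its weights. Akhtiamov, Ghane and Hassibi [1] proposed doing this after regularized linear regression on noisy labels. They derived deterministic formulas for the error of the trained weights, and reported simulations in which the signs perform almost as well. It is tempting to look for a similar formula for the signs. We ask a question that comes first: does the error of the compressed classifier converge to a number at all?

It does not. Training runs of the same size give full-precision classifiers with the same limiting error, but the errors of their one-bit versions differ by an amount of order one, however large the dimension. We find the law of this error and use it to determine how much regularization makes compression safe.

## 2 RELATED WORKS AND OUR CONTRIBUTION

Deterministic limits for convex classifiers on Gaussian mixtures are obtained in [4, 5]. The paper [1] treats corrupted labels and regularizers that favor compression, and [2] extends it to several classes under strong regularization. Deterministic limits have also been found for pruned linear models [6] and for random features with one-bit hidden layers [3].

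Technically, the closest work is that of Wu, Ma, Liu and Clerckx [7] on one-bit precoding. For a Gaussian matrix $G$ and a mixed $\ell_2^2$–$\ell_\infty^2$ penalty, they use approximate message passing to find the empirical distribution of the entries of $Gq(\hat w)$, where $q$ is an entrywise quantizer. This describes a typical row and yields a deterministic symbol error rate. Our results differ in three ways.

- The class means correspond to two particular rows whose weight in the loss diverges. An empirical distribution says nothing about them. We find the joint law of their inner products with the compressed weights, conditionally on the solution.
- The regularizer need not be separable, smooth or strongly convex. The compression map need not be entrywise or continuous.
- The resulting generalization error is random in the limit. To our knowledge, neither this nor the thresholds $\sigma$ and $\sigma^{2/3}$ have appeared before.

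Our first-order estimates use the Convex Gaussian Min-Max Theorem (CGMT) [8] in the manner of [9]. The fluctuations require a formula of Kac–Rice type. Such formulas are applied to empirical risks on the exponential scale in [10, 11], and a coarea computation for a Gaussian design under optimality conditions appears in [12]. We need accuracy $1+o(1)$, which we obtain by comparing two models instead of evaluating a determinant. The debiased vector used below comes from high-dimensional inference [13].

## 3 PRELIMINARIES

### 3.1 Gaussian Mixture Model

We use the model of [1]. The coordinate pairs of the means $\mu_1,\mu_2\in\mathbb R^d$ are i.i.d., each a pair of standard normals with correlation $r\in(-1,1)$. Given the means, the rows of $X\in\mathbb R^{n\times d}$ are independent. The first $n/2$ have law $\mathcal N(\mu_1,\sigma^2I)$ and label $+1$. The others have law $\mathcal N(\mu_2,\sigma^2I)$ and label $-1$. The vector $z$ is obtained by flipping a fixed fraction $c\in(0,\frac12)$ of the labels in each class. We let $n\to\infty$ with $n/d\to\delta\in(0,1)$.

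Write $Q$ for the standard normal tail and $Z$ for a standard normal variable. By [1, Lemma 1], a weight vector $v\neq0$ has generalization error

$$E(v)=\frac12Q\Big(\frac{\mu_1^Tv}{\sigma\|v\|}\Big)+\frac12Q\Big(\frac{-\mu_2^Tv}{\sigma\|v\|}\Big).\tag{1}$$

**Definition 1.** Let $(Z_1,Z_2)$ be jointly Gaussian standard normals with correlation $r$. Put

$$\mathcal E(M,\nu)=\frac12Q\Big(M+\frac\nu\sigma Z_1\Big)+\frac12Q\Big(M-\frac\nu\sigma Z_2\Big).$$

If $\nu>0$, this variable has no atoms and has support $[0,1]$. Its mean is

$$\mathbb E\,\mathcal E(M,\nu)=Q\Big(\frac{M\sigma}{\sqrt{\sigma^2+\nu^2}}\Big).\tag{2}$$

### 3.2 Convex Gaussian Min-Max Theorem

**Theorem 1 (CGMT [8, 9]).** *Let $G,g,h$ have i.i.d. standard normal entries, let $w,u$ range over compact sets, and let $H$ be continuous. Put*

$$\Phi=\min_w\max_u\ u^TGw+H(w,u),\qquad \phi=\min_w\max_u\ \|w\|h^Tu+\|u\|g^Tw+H(w,u).$$

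*Then $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$. If the sets are convex and $H$ is convex-concave, then also $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$. Either variable may have extra coordinates that enter only $H$.*

### 3.3 Regularized regression followed by compression

Let $f=f_d:\mathbb R^d\to[0,\infty)$ be convex and coercive with $f(0)=0$. For $\lambda=\lambda_n>0$, let

$$\hat w\in\arg\min_w\ \|Xw-z\|^2+\lambda f(w).\tag{3}$$

Put $F=\lambda f/(2\sigma^2)$ and $\kappa=2\sqrt{c(1-c)}/\sigma$. We assume that the usual fixed-point equations have a nondegenerate solution.

**Assumption 1.** There are constants $\tau>\kappa$ and $\omega\in(0,1)$ with the following property. Set $a=1-\omega$, $\theta=1/(na)$, $\alpha=\sqrt{\tau^2-\kappa^2}$, and

$$w(x)=\arg\min_w\ \tfrac12\|w-x\|^2+\theta F(w),\qquad s(x)=\frac{x-w(x)}\theta .$$

For $x_g=\tau g/\sqrt n$ with $g\sim\mathcal N(0,I_d)$, we have $\|w(x_g)\|\to\alpha$ and $x_g^Tw(x_g)\to\omega\tau^2$ in probability.

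We verify this below for the three regularizers of [1]. The number $\omega$ is the fraction of the label noise that is fitted (see Lemma 2). The *debiased weights* are

$$\hat x=\hat w+\frac{\theta}{\sigma^2}X^T(z-X\hat w).$$

Optimality gives $\hat w=w(\hat x)$, so every compression of $\hat w$ is a function of $\hat x$.

**Definition 2.** Under Assumption 1, the regularizer has *profile* $\eta$ if $f$ is permutation-invariant and $\|w(x_g)-\tau\eta(g)/\sqrt n\|\to0$ in probability. Here $\eta:\mathbb R\to\mathbb R$ is nondecreasing, 1-Lipschitz, vanishes at $0$, and acts entrywise.

For a profile $\eta$, put $p=\mathbb E\,Z\eta(Z)$ and $m=\mathbb E\,\eta(Z)^2\le p$. The two limits in Assumption 1 then read

$$\omega=p/\delta,\qquad \tau^2=\kappa^2\delta/(\delta-m).\tag{4}$$

Since $p=\mathbb E\,\eta'(Z)$, it counts degrees of freedom per weight. Small $p$ means strong regularization.

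### 3.4 Approach and intuition behind it

This subsection is informal. The loss forces $\mu_1^T\hat w\approx1-2c\approx-\mu_2^T\hat w$. The means have norm about $\sqrt d$, so a component of $\hat w$ of norm $O(d^{-1/2})$ achieves this. The rest of $\hat w$ has norm of order one and fits the corrupted labels. Rounding adds another vector of norm of order one. Its inner products with the means are random and as large as the margin, and nothing cancels them.

These inner products are fluctuations of relative size $d^{-1/2}$, which the usual CGMT argument does not resolve. We write an exact formula for the joint law of the data and the solution, and divide it by the same formula for a regression on pure noise. The regularizer cancels, except through one $2\times2$ determinant. We identify its limit using only the fact that probabilities are at most one.

## 4 MAIN RESULTS

### 4.1 Precise results

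We write $\Rightarrow$ for convergence in distribution.

**Theorem 2 (Master theorem).** *Under Assumption 1, $\hat w$ is unique with probability tending to one, and $\|\hat w\|\to\alpha$ and $\hat w^T\hat x\to\omega\tau^2$ in probability. Let $v=v_n(\hat x)$, where the $v_n$ are arbitrary Borel maps into the unit sphere. Put*

$$\rho=\frac{v^T\hat x}{\hat w^T\hat x},\qquad \nu=\|v-\rho\hat w\|.$$

*Then for every bounded Lipschitz $\varphi:\mathbb R^2\to\mathbb R$,*

$$\mathbb E\big[\varphi(\mu_1^Tv,-\mu_2^Tv)\,\big|\,\hat x\big]-\mathbb E_{Z_1,Z_2}\,\varphi\big((1-2c)\rho+\nu Z_1,\ (1-2c)\rho-\nu Z_2\big)\to0$$

*in probability. In particular, if $(\rho,\nu)$ tends in probability to a constant $(\rho_*,\nu_*)$, then $E(v)\Rightarrow\mathcal E\big((1-2c)\rho_*/\sigma,\ \nu_*\big)$.*

The limit is therefore deterministic only if $v$ is asymptotically parallel to $\hat w$. In general, $\rho$ differs from the least-squares coefficient $v^T\hat w/\|\hat w\|^2$.

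For entrywise compression, the parameters are one-dimensional integrals. Put $\gamma=\frac{1-2c}{2\sqrt{c(1-c)}}$.

**Theorem 3 (Entrywise compression).** *Let the regularizer have profile $\eta$. Let $q$ be a Borel function of at most linear growth that is almost surely continuous at $\eta(Z)$. Suppose that $\psi=q\circ\eta$ is normalized by $\mathbb E\,\psi(Z)^2=1$. Then $E\big(q(\sqrt n\hat w/\tau)\big)\Rightarrow\mathcal E(M,\nu)$, where*

$$M=\gamma\sqrt{\delta-m}\ \frac{\mathbb E\,Z\psi(Z)}p,\qquad \nu^2=\mathbb E\Big(\psi(Z)-\frac{\mathbb E\,Z\psi(Z)}p\,\eta(Z)\Big)^2.\tag{5}$$

*In particular, $E(\hat w)\to Q(M_0)$ in probability, with $M_0=\gamma\sqrt{\delta/m-1}$. If $q$ takes finitely many values, then $\nu>0$.*

In the next three theorems, $p\in(0,\delta)$ is arbitrary, $\omega$ and $\tau$ are given by (4), and $\operatorname{sign}(0)=0$.

**Theorem 4 ($\ell_2$ regularization).** *Let $f=\|\cdot\|_2^2$ and $\lambda=n\sigma^2(1-p)(\delta-p)/(\delta p)$. Then Assumption 1 holds with profile $\eta(Z)=pZ$, and*

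$$E(\operatorname{sign}\hat w)\Rightarrow\mathcal E\Big(\sqrt{2/\pi}\,M_0,\ \sqrt{1-2/\pi}\Big).$$

**Theorem 5 ($\ell_1$ regularization).** *Define $t$ by $2Q(t)=p$. Let $f=\|\cdot\|_1$ and $\lambda=2\sigma^2a\tau t\sqrt n$. Then Assumption 1 holds with profile $\eta(Z)=\operatorname{sign}(Z)(|Z|-t)_+$. With $h_t=\mathbb E[|Z|\mid|Z|>t]$, we have $E(\operatorname{sign}\hat w)\Rightarrow\mathcal E(M,\nu)$ for*

$$M=\gamma h_t\sqrt{(\delta-m)/p},\qquad \nu^2=\mathbb E\big[(1-h_t(|Z|-t))^2\ \big|\ |Z|>t\big].$$

**Theorem 6 ($\ell_\infty$ regularization).** *Define $t$ by $1-2Q(t)=p$. Let $f=\|\cdot\|_\infty$ and $\lambda=2\sigma^2a\tau d\sqrt n\,\mathbb E(|Z|-t)_+$. Then Assumption 1 holds with profile $\eta(Z)=\operatorname{sign}(Z)\min(|Z|,t)$, and $E(\operatorname{sign}\hat w)\Rightarrow\mathcal E(M,\nu)$ for*

$$M=\frac\gamma p\sqrt{\frac{2(\delta-m)}\pi},\qquad \nu^2=\mathbb E\Big(1-\sqrt{\frac2\pi}\,\frac{\min(|Z|,t)}p\Big)^2.$$

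As $p$ varies, these theorems cover every positive value of $\lambda/n$ for ridge and of $\lambda/\sqrt n$ for $\ell_1$. For $\ell_\infty$, they cover every value of $\lambda/(d\sqrt n)$ in $(0,2\sigma^2\kappa\sqrt{2/\pi})$.

### 4.2 Thresholds for small $\sigma$

At fixed profile, $M$ and $\nu$ do not depend on $\sigma$. By (2), cleaner features then make the one-bit classifier worse on average. The next theorem says how much regularization compensates for this.

**Theorem 7.** *Let $\sigma\to0$ after $n\to\infty$. For each $\sigma$, take a regularizer whose profile vanishes only at $0$, and suppose that $p=p(\sigma)\to0$.*

1. *The error of $\hat w$ tends to $0$.*
2. *For ridge, the mean error of $\operatorname{sign}\hat w$ tends to $0$ if and only if $p/\sigma\to0$. For $\ell_\infty$, it does so if and only if $p/\sigma^{2/3}\to0$.*
3. *Suppose that $p/\sigma^{2/3}\to\infty$, or that the regularizer is ridge and $p/\sigma\to\infty$. Then the law of $E(\operatorname{sign}\hat w)$ tends to the law with mass $\frac{\arccos r}{2\pi}$ at each of $0$ and $1$, and the remaining mass at $\frac12$.*

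**Remark 1.** For ridge, $\lambda\sim n\sigma^2/p$ as $p\to0$. In the window $n\sigma^2\ll\lambda\ll n\sigma$, ridge regression is therefore almost perfect, while its signs are on average no better than guessing. The condition $\lambda\gg n\sigma^2$, which defines strong ridge regularization in [1, Remark 1], does not suffice for one-bit compression.

**Remark 2.** Compression can also help. For $\ell_1$ with $\lambda/\sqrt n$ a sufficiently large constant, the mean error of the ternary vector $\operatorname{sign}\hat w$ is below the error of $\hat w$ if $\sigma>1$. It is above it if $\sigma<1$.

**Remark 3.** Our probabilities refer to the means and the sample jointly. For ridge, we also show that Theorem 4 holds conditionally on $\mu_1,\mu_2$. Resampling the training set for a fixed task thus produces the full fluctuation.

## 5 NUMERICAL RESULTS

The table evaluates the limiting mean error (2) at $\delta=0.1$, $c=0.2$ and $p=0.05$. The entries are values of the formulas, not simulations.

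| Classifier | $\sigma=2$ | $\sigma=0.5$ | $\sigma=0.1$ |
|---|---|---|---|
| ridge | $1.4\cdot10^{-6}$ | $1.4\cdot10^{-6}$ | $1.4\cdot10^{-6}$ |
| ridge, signs | $1.7\cdot10^{-4}$ | $0.0085$ | $0.27$ |
| $\ell_\infty$ | $8.1\cdot10^{-5}$ | $8.1\cdot10^{-5}$ | $8.1\cdot10^{-5}$ |
| $\ell_\infty$, signs | $1.1\cdot10^{-4}$ | $1.6\cdot10^{-4}$ | $0.0115$ |

## 6 CONCLUSION

When part of the label noise is fitted, the performance of a compressed classifier is described by a distribution. We determined that distribution and showed that, on clean features, $\ell_\infty$ regularization tolerates polynomially more degrees of freedom than ridge. We have not treated exact interpolation, several classes, or conditioning on the means for regularizers other than ridge.

## A USEFUL TECHNICAL RESULTS

**The area formula [14].** *If $\Theta\mapsto G(\Theta)$ is a locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and $\varphi\ge0$ is Borel, then*

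$$\int\varphi(\Theta)\,\Big|\det\frac{\partial G}{\partial\Theta}\Big|\,d\Theta=\int\sum_{\Theta:\,G(\Theta)=G}\varphi(\Theta)\,dG .$$

*Almost every $G$ has at most countably many preimages.*

**Quadratic densities.** *Suppose that the density of $\mathbb P'$ with respect to a standard Gaussian measure $\mathbb P$ is a polynomial of degree at most two. Then $\mathbb P'(A)^2\le3\,\mathbb P(A)$ for every Borel set $A$.*

*Proof.* The density is nonnegative, so it equals $\sum_jl_j^2$ with $l_j$ affine. Since $\mathbb El_j^4\le3(\mathbb El_j^2)^2$, its $L^2$ norm is at most $\sqrt3$. Apply Cauchy–Schwarz. ∎

**Random frames.** *Let $O$ be a uniformly random $2\times N$ matrix with orthonormal rows. If $\|\zeta\|^2/N\to1$ and $0\preceq K\preceq I$, then $O\zeta\Rightarrow\mathcal N(0,I_2)$, and $OKO^T-\frac{\operatorname{tr}K}NI_2\to0$ in probability.*

*Proof.* Write $O=(YY^T)^{-1/2}Y$ with $Y$ standard Gaussian. The entries of $YY^T/N$ and $YKY^T/N$ have variance $O(1/N)$. ∎

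## B THE LEMMAS AND THEIR PROOFS

Assumption 1 holds throughout. For $b'\in\mathbb R^2$ and a diagonal matrix $0\prec D'\preceq2I_2$, put

$$b=(b',\kappa\sqrt n,0,\dots,0),\qquad D=\operatorname{diag}(D',I_{n-2}).$$

Let $G\in\mathbb R^{n\times d}$ be standard Gaussian, let $\Gamma$ consist of its first two rows, and consider

$$\min_w\ \tfrac12(Gw-b)^TD^{-1}(Gw-b)+F(w).\tag{6}$$

The pairs with $s\in\partial F(w)$ are exactly the pairs $(w(x),s(x))$, where $x=w+\theta s$. Minimizers of (6) therefore correspond to solutions $(u,x)$ of

$$\Psi(u,x,G):=\big(Gw(x)+Du-b,\ \ s(x)-G^Tu\big)=0.\tag{7}$$

The loss is strictly convex in $Gw$, so all minimizers share the same $u$ and $s$. We call the case $b'=0$, $D=I$ the *reference model*.

The map $w(\cdot)$ is the 1-Lipschitz gradient of a convex function. Its derivative $J=J(x)$ exists almost everywhere and is symmetric, with $0\preceq J\preceq I$.

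### B.1 Reduction

**Lemma 1.** *Put $\sigma_1^2=\frac{1-r}2$ and $\sigma_2^2=\frac{1+r}2$. Problem (3) is of the form (6), with $x=\hat x$, $D'\to0$ and $b'\to((1-2c)/\sigma_1,0)$. If $v$ is a unit vector determined by $X$ and $\Gamma v=O_P(1)$, then*

$$\tfrac12(\mu_1-\mu_2)^Tv=\sigma_1(\Gamma v)_1+o_P(1),\qquad \tfrac12(\mu_1+\mu_2)^Tv=\sigma_2(\Gamma v)_2+o_P(1).$$

*Proof.* We rotate the rows, as in [1, Appendix D]. Take an orthonormal basis of $\mathbb R^n$ that starts with $(\mathbf 1_{n/2},-\mathbf 1_{n/2})/\sqrt n$ and $\mathbf 1_n/\sqrt n$, and in which

$$z=\sqrt n\,(1-2c,\ 0,\ \sigma\kappa,\ 0,\dots,0).$$

The vectors $m_1=(\mu_1-\mu_2)/2$ and $m_2=(\mu_1+\mu_2)/2$ are independent, with covariances $\sigma_i^2I$. In the new basis, $X$ is an i.i.d. $\mathcal N(0,\sigma^2)$ matrix with $\sqrt n\,m_i$ added to row $i$ for $i=1,2$. Normalize the rows and divide (3) by $2\sigma^2$. This gives (6) with

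$$D'_{ii}=\frac{\sigma^2}{n\sigma_i^2+\sigma^2},\qquad b'=\Big(\frac{\sqrt n(1-2c)}{\sqrt{n\sigma_1^2+\sigma^2}},\,0\Big).$$

By Gaussian regression, $m_i$ equals $\sigma_i+o(1)$ times row $i$ of $G$, plus a Gaussian vector that is independent of $X$ and has covariance $O(1/n)I$. ∎

### B.2 The reference model

Write $w_g=w(x_g)$ and $s_g=s(x_g)$.

**Lemma 2.** *Every solution of the reference model satisfies, in probability,*

$$\|w\|\to\alpha,\qquad \frac{\|u\|}{\sqrt n}\to a\tau,\qquad \frac{b^Tu}{n\kappa^2}\to a .$$

*Also $\|x\|\le C$ with probability tending to one. If $w_g$ is at distance $o_P(1)$ from a deterministic sequence of sets, then so is $w$. The same holds for $\theta s_g$ and $\theta s$.*

*Proof.* Comparison with $w=0$ gives $\|u\|\le\|b\|$. Hence $\|s\|\le\|G\|\|b\|\le Cn$ with probability tending to one. Restrict $w$ to $\mathcal B=\{\|w\|\le\alpha+1\}$, and restrict $u$ and $s$ to balls of radii $C\sqrt n$ and $Cn$, with $C$ large. All error terms below are uniform on these sets. Put

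$$R_0=a\tau\sqrt n,\qquad u_h=a(b-\alpha h),\qquad \Lambda=\tfrac12R_0^2+\mathbb EF(w_g).$$

Note that $s_g=R_0g-na\,w_g\in\partial F(w_g)$. The gradient of $F(w(x))$ is $Js(x)$, whose norm is at most $\|x\|/\theta$. The Gaussian Poincaré inequality thus gives $F(w_g)=\mathbb EF(w_g)+O_P(\sqrt n)$.

The auxiliary objective in Theorem 1 is $\mathcal A(w,u)+F(w)$, where

$$\mathcal A(w,u)=u^T(b-\|w\|h)-\|u\|g^Tw-\tfrac12\|u\|^2 .$$

Take $u$ of norm $R_0$ along $b-\|w\|h$, and use $F(w)\ge F(w_g)+s_g^T(w-w_g)$. Since $g^Tw_g/\sqrt n\to\omega\tau$, we obtain

$$\begin{aligned}\max_u\mathcal A(w,u)+F(w)&\ge\Lambda+na\big[\tau\sqrt{\kappa^2+\|w\|^2}-\tau^2-w_g^T(w-w_g)\big]-o_P(n)\\&\ge\Lambda+c_0n\|w-w_g\|^2-o_P(n).\end{aligned}\tag{8}$$

The second line holds because $\tau\sqrt{\kappa^2+\|w\|^2}$ is strongly convex on $\mathcal B$. At $w_g$ it has value $\tau^2+o_P(1)$ and gradient $w_g+o_P(1)$.

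Next, for $\|e\|\le\frac12$ we claim that

$$\mathcal A(w_g-e,u)\le\tfrac12R_0^2-\tfrac14\|u-u_h\|^2+s_g^Te+Cn\|e\|^2+o_P(n).\tag{9}$$

The function $\mathcal A(w_g,\cdot)$ is 1-strongly concave. Its maximum is $\frac12R_0^2+o_P(n)$, attained at $u_h+o_P(\sqrt n)$. The shift by $e$ adds

$$\|u\|g^Te+(\|w_g\|-\|w_g-e\|)\,h^Tu .$$

Replacing $u$ by $u_h$ in this expression costs at most $\frac14\|u-u_h\|^2+Cn\|e\|^2$. Now (9) follows from $\|u_h\|=R_0+o_P(\sqrt n)$, from $h^Tu_h=-na\alpha+o_P(n)$, and from

$$\|w_g-e\|-\|w_g\|\le\frac{\|e\|^2-2w_g^Te}{2\|w_g\|}.$$

By (8), (9) with $e=0$, and Theorem 1, the optimal value over $\mathcal B$ is $\Lambda+o_P(n)$. By (8), a deterministic closed set that stays a fixed distance from $w_g$ contains no minimizer, with probability tending to one. This proves the claims about $w$, and shows that the restriction to $\mathcal B$ is inactive.

Finally, put $F^*(s)=\max_{w\in\mathcal B}(s^Tw-F(w))$. At the optimal $(u,s)$, the function

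$$\min_{w\in\mathcal B}\ u^T(b-Gw)-\tfrac12\|u\|^2+s^Tw-F^*(s)$$

equals the optimal value. In its auxiliary version, take $w=w_g-e$, where $e$ is a small constant multiple of $\theta(s-s_g)$. By (9) and $F^*(s)\ge s^Tw_g-F(w_g)$, the auxiliary version is at most

$$\Lambda-\tfrac14\|u-u_h\|^2-c_1n\|\theta(s-s_g)\|^2+o_P(n).$$

Apply the first inequality of Theorem 1 to the negated problem, with $(u,s)$ as the outer variable. It excludes $(u/\sqrt n,\theta s)$ from every deterministic closed set that stays a fixed distance from $(u_h/\sqrt n,\theta s_g)$. The remaining claims follow. ∎

### B.3 An exact formula

The derivative of $\Psi$ in $(u,x)$ is

$$\begin{pmatrix}D&GJ\\-G^T&(I-J)/\theta\end{pmatrix}.$$

Let $\Delta_D(G)$ be its determinant. When $\Delta_I(G)\ne0$, let $K(G)$ be the upper left $n\times n$ block of its inverse at $D=I$. Let $K'(G)$ be the upper left $2\times2$ block of $K(G)$.

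**Lemma 3.** *Fix $J$.*

1. *$\Delta_I(G)$ is a sum of squares of linear combinations of minors of $G$.*
2. *For orthogonal $U$, we have $\Delta_I(UG)=\Delta_I(G)$ and $K(UG)=UK(G)U^T$.*
3. *If $\Delta_I>0$, then $0\preceq K\preceq I$ and $\Delta_D/\Delta_I=\det\big(I_2-(I_2-D')K'\big)\in[0,4]$.*

*Proof.* First suppose that $J\prec I$, and put $J_\theta=\theta J(I-J)^{-1}\succeq0$. Schur complements give

$$\Delta_D=\det\big((I-J)/\theta\big)\det(D+GJ_\theta G^T),\qquad K=(I+GJ_\theta G^T)^{-1}.$$

This proves 2 and 3. In an eigenbasis of $J$, with eigenvalues $J_j$, the Cauchy–Binet formula gives

$$\Delta_I=\sum_{|\mathcal I|=|\mathcal J|}\ \prod_{j\in\mathcal J}J_j\prod_{j\notin\mathcal J}\frac{1-J_j}\theta\ \det(G_{\mathcal I,\mathcal J})^2 .$$

This proves 1. For general $J$, apply these identities to $(1-\epsilon)J$ and let $\epsilon\to0$. ∎

Write $u=(u',u_3,u'')\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3}$. We now parametrize the solutions of (7) with $w\ne0$ and $u''\ne0$.

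Given $x$, let $S=s^Tw$ and let $P$ be the projection onto $w^\perp$. Equation (7) forces $u^T(b-Du)=S$. Hence $u$ is determined by $R=\|u\|$, by $u'$, and by the unit vector $\chi=u''/\|u''\|$, through

$$y=b'+(I_2-D')u',\qquad u_3=\frac{S+R^2-y^Tu'}{\kappa\sqrt n},\qquad u''=\beta\chi,\qquad \beta^2=R^2-\|u'\|^2-u_3^2 .$$

Expanding the square gives

$$\|b-Du\|^2=\|y\|^2+n\kappa^2-2S-R^2.\tag{10}$$

The component of $b-Du$ orthogonal to $u$ is nonzero, because $\kappa\ne0$ and $u''\ne0$. Its length $\ell$ satisfies

$$\ell^2=\ell_0^2+\|y\|^2,\qquad \ell_0^2:=n\kappa^2-(S+R^2)^2/R^2 .$$

Let $\chi$ be uniform on the sphere. Let $U$ be a uniformly random orthogonal matrix whose first column is $u/R$ and whose second column is the unit vector along that component. Let $W\in\mathbb R^{(n-1)\times d}$ be an independent standard Gaussian matrix. With $\mathbf e_2$ the second coordinate vector, put

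$$G_\ell=\begin{pmatrix}s^T/R\\WP\end{pmatrix}+\frac{\ell\,\mathbf e_2w^T}{\|w\|^2}.$$

Then $UG_\ell$ satisfies (7), and its block from $w^\perp$ to $u^\perp$ is standard Gaussian.

**Lemma 4.** *Let $\mathcal R$ be the event that (7) has a solution with $w\neq0$ and $u''\ne0$. Almost surely on $\mathcal R$, the solution is unique. There is a function $\varpi(x,R)$, not depending on $(b',D')$, such that for every Borel $\varphi\ge0$,*

$$\mathbb E\big[\varphi(x,u,G)\mathbf 1_{\mathcal R}\big]=\int\varpi(x,R)\,\beta^{n-5}e^{-\|y\|^2/(2\|w\|^2)}\ \mathbb E\big[\varphi(x,u,UG_\ell)\,\Delta_D(UG_\ell)\big]\,dx\,dR\,du' .$$

*The integral is over $w(x)\ne0$, $R>0$ and $\beta^2>0$.*

*Proof.* Work locally, with orthonormal bases $V_w$ of $w^\perp$ and $V_u$ of $u^\perp$ that depend smoothly on $w$ and $u$. On the space of all $(u,x,G)$, use the $nd$ coordinates

$$\Theta=(x,R,u',\chi,B),\qquad B=V_u^TGV_w,$$

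together with the $n+d$ residuals

$$\epsilon_0=u^T(b-Du)-S,\qquad \epsilon_1=Gw+Du-b,\qquad \epsilon_2=V_w^T(s-G^Tu).$$

The map $(\Theta,\epsilon)\mapsto(u,x,G)$ is locally Lipschitz, and it is differentiable wherever $w(\cdot)$ is. Solving successively for $x$, $u$ and $G$ shows that its absolute Jacobian determinant is

$$\mathsf j=\frac{R\beta^{n-5}}{\kappa\sqrt n}\cdot\|w\|^{-n}R^{1-d}.$$

In these coordinates,

$$\Psi=\Big(\epsilon_1,\ V_w\epsilon_2-(\epsilon_0+u^T\epsilon_1)\frac w{\|w\|^2}\Big).$$

So (7) is equivalent to $\epsilon=0$. There, $\partial\Psi/\partial\Theta=0$ and $|\det\partial\Psi/\partial\epsilon|=1/\|w\|$.

Compute the Jacobian determinant of $(\Theta,\epsilon)\mapsto(G,\Psi)$ at $\epsilon=0$ in two ways. The chain rule gives $\Delta_D\,\mathsf j$. Block triangularity gives $|\det\partial G/\partial\Theta|/\|w\|$. Hence

$$\Big|\det\frac{\partial G}{\partial\Theta}\Big|=\frac{\Delta_D\,\beta^{n-5}\|w\|^{1-n}R^{2-d}}{\kappa\sqrt n}.$$

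On solutions we also have

$$\|G\|_F^2=\frac{\|b-Du\|^2}{\|w\|^2}+\frac{\|Ps\|^2}{R^2}+\|B\|_F^2 .$$

Apply the area formula with the Gaussian density of $G$, use (10), and sum over a countable partition into charts. This gives the stated integral for the expected sum of $\varphi$ over all solutions with $w\ne0$ and $u''\neq0$.

Finally, the set of minimizers is convex. On $\mathcal R$, a second minimizer would give uncountably many preimages of $G$, which has probability zero. ∎

### B.4 Comparison with the reference model

Let $v=v_n(x)$ be a unit vector, and define $\rho$ and $\nu$ from $x$ as in Theorem 2, with $\rho=0$ if $w=0$. Write $\mathbb E_0$ for expectation in the reference model.

**Lemma 5.** *Suppose that $D'\to0$ and that $b'$ converges. Let $\varphi_n:\mathbb R^d\times\mathbb R^2\to[0,1]$ be Borel and uniformly Lipschitz in the second argument. Then*

$$\mathbb E\,\varphi_n(x,\Gamma v)-\mathbb E_0\,\varphi_n(x,\rho b'+\nu\mathbf Z)\to0,$$

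*where $\mathbf Z\sim\mathcal N(0,I_2)$ is independent of $x$. In particular, the total variation distance between the laws of $x$ in the two models tends to zero.*

*Proof.* Until Step 4, we allow any convergent $b'$ and any convergent $D'$ with $0\prec D'\preceq2I_2$.

**Step 1: the ratio of densities.** Put $a_n=(S+R^2)/(n\kappa^2)$ and $T=R^2-n\kappa^2a_n^2$. In the reference model, $y=0$ and $\beta^2=T-\|u'\|^2$. Integrating Lemma 4 over $u'$ gives the measure

$$d\Pi=\varpi(x,R)\,\frac{2\pi T^{(n-3)/2}}{n-3}\,\Delta_I(G_{\ell_0})\,dx\,dR\,\mathbb P(dW)\qquad\text{on }\{T>0\}.$$

Its $(x,R)$-marginal is the reference law of $(x,\|u\|)$ restricted to $\mathcal R$.

In the reference model, $S+R^2=b^Tu$. Lemma 2 therefore gives $a_n\to a$ and $T/n\to a^2\alpha^2>0$. The vector $(u',u'')$ has squared norm $T$ and is spherically symmetric, so $\mathcal R$ has probability tending to one. Hence there are sets $\mathcal G_n$ of pairs $(x,R)$, with $\Pi(\mathcal G_n)\to1$, on which $\|x\|\le C$ and, uniformly,

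$$\|w\|\to\alpha,\qquad \frac{R^2}n\to a^2\tau^2,\qquad a_n\to a,\qquad w^Tx=\|w\|^2+\theta S\to\omega\tau^2.\tag{11}$$

On these sets, $\ell_0^2=n\kappa^2T/R^2$ is of order $n$.

For general $(b',D')$, we have $\beta^2=T-\|u'\|^2+2a_ny^Tu'-(y^Tu')^2/(n\kappa^2)$. Thus, uniformly on $\mathcal G_n$ and for bounded $u'$,

$$\pi_n(u'):=\frac{n-3}{2\pi T}\Big(\frac{\beta^2}T\Big)^{\frac{n-5}2}e^{-\frac{\|y\|^2}{2\|w\|^2}}=\frac{1+o(1)}{2\pi a^2\alpha^2}\exp\Big(-\frac{\|u'-ay\|^2}{2a^2\alpha^2}\Big).\tag{12}$$

By Lemmas 3 and 4, for fixed $L$ and large $n$,

$$\mathbb E\varphi_n\ge\int_{\|u'\|\le L}\int_{\mathcal G_n}\pi_n\,\frac{\Delta_I(G_\ell)}{\Delta_I(G_{\ell_0})}\ \mathbb E_{\chi,U}\Big[\varphi_n(x,\Gamma v)\det\big(I_2-(I_2-D')K'\big)\Big]\,d\Pi\,du'.\tag{13}$$

Here $\Gamma$ and $K'$ are evaluated at $UG_\ell$. In Steps 2 and 3, $u'$ is fixed.

**Step 2: the large determinants cancel.** Every minor is affine along a rank-one perturbation. By Lemma 3, $\Delta_I(G_\ell)=\|A_0+\ell A_1\|^2$ for vectors $A_0,A_1$ depending on $(x,R,W)$. Changing the sign of the second row of $G_\ell$ shows that the Gaussian mean of this expression is even in $\ell$. Hence $\mathbb E_WA_0^TA_1=0$, and

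$$\mathbb E_W\Big(\sqrt{\Delta_I(G_\ell)}-\sqrt{\Delta_I(G_{\ell_0})}\Big)^2\le(\ell-\ell_0)^2\,\mathbb E_W\|A_1\|^2\le\Big(\frac\ell{\ell_0}-1\Big)^2\mathbb E_W\Delta_I(G_{\ell_0}).$$

Since $\ell/\ell_0=1+O(1/n)$, the ratio of determinants in (13) tends to one in $\Pi$-measure.

Put $k=\operatorname{tr}K(G_{\ell_0})/n\in[0,1]$. The difference $K(G_\ell)-K(G_{\ell_0})$ has rank at most two and norm at most one. So $\operatorname{tr}K(G_\ell)/n=k+O(1/n)$.

**Step 3: the first two rows.** Put $\zeta=WPv/\|Pv\|$. If $Pv=0$, the term involving $\zeta$ below is absent.

The matrix $G_{\ell_0}$ depends on $\zeta$ through a rank-one term, so its minors are affine in $\zeta$. Under $\Pi$ and given $(x,R)$, the vector $\zeta$ therefore has a quadratic density with respect to the Gaussian measure. By Appendix A, $\|\zeta\|^2/n\to1$ in $\Pi$-measure, and the first coordinate of $\zeta$ is tight. This uses no regularity of $v_n$.

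The upper left $2\times2$ block of $U$ is $O(n^{-1/2})$. The rest of its first two rows is invariant in law under rotations on the right. It thus equals $I_2+O(1/n)$ times a uniformly random frame. By Appendix A, $K'(UG_\ell)=kI_2+o_P(1)$. Moreover,

$$UG_\ell v=\frac{s^TPv}{R^2}\,u+\frac{w^Tv}{\|w\|^2}\,(b-Du)+\|Pv\|\,U\binom0\zeta .$$

By Appendix A again, inside the expectation in (13) we may replace $\Gamma v$ by

$$Y=\frac{s^TPv}{R^2}\,u'+\frac{w^Tv}{\|w\|^2}\,(b'-D'u')+\|Pv\|\,\mathbf Z',\qquad \mathbf Z'\sim\mathcal N(0,I_2),$$

with an error that tends to zero in $\Pi$-measure.

The Gaussian function in (12) has integral $1/\det(I_2-a(I_2-D'))$. Truncate the ratio of determinants in (13) at one, use bounded convergence, and then let $L\to\infty$. We obtain

$$\mathbb E\varphi_n(x,\Gamma v)\ge\int\frac{\det(I_2-k(I_2-D'))}{\det(I_2-a(I_2-D'))}\ \mathbb E_{u',\mathbf Z'}\,\varphi_n(x,Y)\,d\Pi-o(1),\tag{14}$$

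where $u'$ is now Gaussian, with $u'-ay\sim\mathcal N(0,a^2\alpha^2I_2)$.

**Step 4: identifying $k$.** Neither $\Pi$ nor $k$ depends on $(b',D')$. Take $\varphi_n=1$ in (14), first with $D'=\operatorname{diag}(2,1)$ and then with $D'\to0$. This gives

$$\int k\,d\Pi\le a+o(1),\qquad \int(1-k)^2\,d\Pi\le(1-a)^2+o(1).$$

Since $(k-a)^2=(1-k)^2-(1-a)^2+2(1-a)(k-a)$, it follows that $k\to a$ in $L^2(\Pi)$. The ratio in (14) may therefore be replaced by one.

**Step 5: conclusion.** Let $D'\to0$. Then $u'=\frac a\omega(b'-\alpha\mathbf Z'')+o_P(1)$, with $\mathbf Z''\sim\mathcal N(0,I_2)$ independent of $\mathbf Z'$. Since $Ps=naPx$, the limits (11) give

$$\frac a\omega\cdot\frac{s^TPv}{R^2}=\frac{x^TPv}{w^Tx}+o(1)=\rho-\frac{w^Tv}{\|w\|^2}+o(1).$$

Hence

$$Y=\rho b'-\Big(\rho-\frac{w^Tv}{\|w\|^2}\Big)\|w\|\,\mathbf Z''+\|Pv\|\,\mathbf Z'+o_P(1).$$

The two Gaussian terms have total covariance $\|v-\rho w\|^2I_2=\nu^2I_2$. So (14) becomes

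$$\mathbb E\varphi_n(x,\Gamma v)\ge\mathbb E_0\varphi_n(x,\rho b'+\nu\mathbf Z)-o(1).$$

The same inequality for $1-\varphi_n$ gives the reverse bound. Taking for $\varphi_n$ the indicators of arbitrary Borel sets of $x$ gives the total variation statement. ∎

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 2

By Lemma 1, Lemma 5 applies to problem (3). The right side of (13) counts only outcomes in $\mathcal R$, so the proof of Lemma 5 with $\varphi_n=1$ gives $\mathbb P(\mathcal R)\to1$. Uniqueness follows from Lemma 4. The limits of $\|\hat w\|$ and $\hat w^T\hat x$ follow from (11) and convergence in total variation. So does tightness of $\rho$ and $\nu$.

Apply Lemma 5 to the product of an arbitrary indicator function of $x$ and a fixed Lipschitz function of $\Gamma v$. By convergence in total variation, $\mathbb E_0$ may be replaced by $\mathbb E$. Thus, for bounded Lipschitz $\varphi$,

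$$\mathbb E[\varphi(\Gamma v)\mid\hat x]-\mathbb E_{\mathbf Z}\,\varphi(\rho b'+\nu\mathbf Z)\to0\quad\text{in }L^1 .$$

Lemma 1 turns this into the claim, with $Z_1=\sigma_2\mathbf Z_2+\sigma_1\mathbf Z_1$ and $Z_2=\sigma_2\mathbf Z_2-\sigma_1\mathbf Z_1$. These have unit variance and correlation $\sigma_2^2-\sigma_1^2=r$. The last assertion follows from (1). ∎

### C.2 Proof of Theorem 3

We find the limits of $\rho$ and $\nu$. By Lemma 5, we may work in the reference model.

Write $x^\uparrow$ for the increasing rearrangement of $x$, which is a 1-Lipschitz function of $x$. By the law of large numbers in the Wasserstein distance $W_2$, there are deterministic increasing vectors $\bar x$ with $\|x_g^\uparrow-\bar x\|=o_P(1)$. The maps $w(\cdot)$ and $\theta s(\cdot)$ are 1-Lipschitz and commute with permutations. By Lemma 2, $w$ is within $o_P(1)$ of a permutation of $w(\bar x)$, and $\theta s$ is within $o_P(1)$ of a permutation of $\theta s(\bar x)$.

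The subgradient inequality, applied to a transposition of $w$, gives $(w_i-w_j)(s_i-s_j)\ge0$. So for every $x$, the vectors $w(x)$ and $s(x)$ are ordered in the same way as $x$. Therefore

$$x^\uparrow=w^\uparrow+\theta s^\uparrow=\bar x+o_P(1),$$

and $x$ is within $o_P(1)$ of a permutation of $x_g$. By Definition 2, the empirical law of the pairs $\frac{\sqrt n}\tau(x_i,w_i)$ converges in $W_2$, in probability, to the law of $(Z,\eta(Z))$.

Let $v$ be the normalization of $q(\sqrt nw/\tau)$. The assumptions on $q$ give

$$v^Tx\to\frac\tau{\sqrt\delta}\,\mathbb E\,Z\psi(Z),\qquad w^Tx\to\frac{\tau^2p}\delta,\qquad \rho\to\frac{\sqrt\delta}{\tau p}\,\mathbb E\,Z\psi(Z).$$

They also show that $\nu$ tends to the value in (5). By (4), $(1-2c)\rho/\sigma\to M$, so Theorem 2 applies.

The choice $q(t)=t/\sqrt m$ gives $M=M_0$ and $\nu=0$. Finally, $\nu=0$ makes $\psi$ almost everywhere a nonzero multiple of the continuous nonconstant function $\eta$. This is impossible if $q$ takes finitely many values. ∎

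### C.3 Proofs of Theorems 4, 5 and 6

In each case, $\mathbb E\,Z\eta(Z)=\mathbb E\,\eta'(Z)=p$. It suffices to check the approximation in Definition 2, since Assumption 1 then follows from (4) and the law of large numbers.

For ridge, $w(x)=x/(1+\lambda/(\sigma^2na))=px$. Apply (5) with $\psi=\operatorname{sign}$, for which $\mathbb E\,Z\psi(Z)=\sqrt{2/\pi}$.

For $\ell_1$, the map $w(\cdot)$ is soft thresholding at level $\lambda/(2\sigma^2na)=\tau t/\sqrt n$. The sign function is discontinuous at an atom of $\eta(Z)$, so we argue directly. We have exactly $\operatorname{sign}\hat w=\sqrt p\,\psi(\sqrt n\hat x/\tau)$, where

$$\psi(Z)=\operatorname{sign}(Z)\mathbf 1_{|Z|>t}/\sqrt p .$$

This $\psi$ is almost everywhere continuous, so the proof of Theorem 3 applies unchanged. Substitute $\mathbb E\,Z\psi(Z)=h_t\sqrt p$ in (5).

For $\ell_\infty$, the vector $w(x_g)$ is $x_g$ clipped at level $\tau t_n/\sqrt n$. With probability tending to one, $t_n$ is the solution of

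$$\frac1d\sum_i(|g_i|-t_n)_+=\mathbb E(|Z|-t)_+ .$$

The law of large numbers and strict monotonicity give $t_n\to t$. Apply (5) with $\psi=\operatorname{sign}$. ∎

### C.4 Proof of Theorem 7

Since $m\le p\to0$, we have $M_0\to\infty$. This proves part 1.

For $q=\operatorname{sign}$, formula (5) gives $M\sim\gamma\sqrt{2\delta/\pi}/p$. Put $L=\sqrt{2/\pi}/p$. Since $|\eta(Z)|\le|Z|$,

$$\nu^2=\mathbb E(1-L|\eta(Z)|)^2\ge\mathbb E(1-L|Z|)_+^2=(1+o(1))\,\frac p3 .\tag{15}$$

For $\ell_\infty$, we have $1\le Lt=1+O(p^2)$. The gap in (15) is then at most $(Lt-1)^2$, so $\nu^2\sim p/3$. For ridge, $\nu^2=1-2/\pi$.

By (2), the mean error tends to zero if and only if $p^2(1+\nu^2/\sigma^2)\to0$. This proves part 2.

Under the hypotheses of part 3, these estimates give $\sigma/\nu\to0$ and $M\sigma/\nu\to0$. Hence

$$\mathcal E(M,\nu)\to\tfrac12\mathbf 1_{Z_1<0}+\tfrac12\mathbf 1_{Z_2>0}\quad\text{almost surely}.$$

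Each of the events $\{Z_1>0>Z_2\}$ and $\{Z_2>0>Z_1\}$ has probability $\frac{\arccos r}{2\pi}$. ∎

## D DERIVATIONS BEHIND THE REMARKS

### D.1 Derivations behind Remark 2

Let $t\to\infty$ in Theorem 5. Conditionally on $|Z|>t$, the variable $h_t(|Z|-t)$ converges to a standard exponential, together with its first two moments. Hence $\nu^2\to1$ and $M^2/M_0^2=h_t^2m/p\to2$. The ratio of the argument of $Q$ in (2) to $M_0$ tends to $\sqrt{2\sigma^2/(1+\sigma^2)}$. This is above one for $\sigma>1$ and below one for $\sigma<1$.

### D.2 Derivations behind Remark 3

Condition on $N=(\mu_1\ \mu_2)$. By passing to subsequences, we may assume the following three properties.

- $N^TN/d$ converges to the covariance matrix $\Sigma$ of $(Z_1,Z_2)$.
- $\max_{ij}|N_{ij}|=o(\sqrt d)$.
- In conditional probability, $\|\hat w\|\to\alpha$ and $N^T\hat w\to(1-2c)(1,-1)^T$. This is Theorem 2 with $v=\hat w/\|\hat w\|$.

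The conditional law of the ridge solution is invariant under orthogonal maps that fix both means. So a positive multiple of $\hat w$ can be written as $g+N\xi/\sqrt d$, with $g$ standard Gaussian and $\xi\in\mathbb R^2$. The multiple is $(1+o_P(1))\sqrt d/\alpha$. Taking inner products with the means gives

$$\Sigma\xi=\frac{N^T\hat w}\alpha-\frac{N^Tg}{\sqrt d}+o_P(1).$$

We now use the convexity argument of [15]. For fixed $\xi$, the convex function

$$\|g+N\xi/\sqrt d\|_1-\|g\|_1-\xi^TN^T\operatorname{sign}(g)/\sqrt d$$

has mean tending to $\xi^T\Sigma\xi/\sqrt{2\pi}$. Its variance is $O\big(\sum_i|(N\xi)_i/\sqrt d|^3\big)=o(1)$. By convexity, its subgradients converge in probability to $\sqrt{2/\pi}\,\Sigma\xi$, uniformly on compact sets. We may therefore substitute the random, tight value of $\xi$:

$$\frac{N^T\operatorname{sign}\hat w}{\sqrt d}=\sqrt{\frac2\pi}\,\frac{N^T\hat w}\alpha+\frac{N^T\big(\operatorname{sign}g-\sqrt{2/\pi}\,g\big)}{\sqrt d}+o_P(1).$$

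By the Lindeberg central limit theorem, the second term on the right converges to $\mathcal N(0,(1-2/\pi)\Sigma)$. Since $M_0=(1-2c)/(\sigma\alpha)$, formula (1) shows that the conditional law of $E(\operatorname{sign}\hat w)$ converges, in probability, to the law in Theorem 4. ∎
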